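# A SHORT PROOF OF THE LOW-DEGREE PREDICTION EXPONENT FOR NOISY POLYNOMIAL SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider labels $Y=f(u\cdot X)+D^a\xi$ with standard Gaussian inputs in $\mathbb R^D$, a hidden unit vector $u$, and $a>0$. The link $f$ is a fixed centered unit-variance polynomial of Hermite rank at least three. Anonymous (2026) determined the sample exponent $B(a)$ for low-degree prediction of $f(u\cdot x)$ under Gaussian noise. We give a short proof of both bounds, for every such link and with the original quantitative guarantees. The lower bound allows label degree a positive power of $D$ and arbitrary measurable design and query coefficients. It follows from the Schramm–Wein inequality and one Edgeworth expansion. The upper bound uses the link coefficients and no noise parameters. It follows from one variance formula for tensor networks. This formula also improves the original result: with $D^{B(a)+\eta}$ samples, risk $O(D^{-\eta})$ is attained at a total degree independent of $D$.

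## 1 INTRODUCTION

We reprove the main theorem of Anonymous (2026), called the source paper below. That theorem locates the sample size at which low-degree polynomials begin to predict a noisy polynomial single-index model. We treat all fixed links of Hermite rank at least three at once, and obtain the pure Hermite case by substitution.

Write $h_q=\mathrm{He}_q/\sqrt{q!}$ for the orthonormal Hermite polynomials, and fix

$$f=\sum_{q=p}^{P}c_qh_q,\qquad 3\le p\le P,\qquad c_p\ne0,\qquad \sum_qc_q^2=1. \tag{1}$$

For an unknown unit vector $u\in\mathbb R^D$, the learner sees $N$ independent pairs

$$X_i\sim\mathcal N(0,I_D),\qquad Y_i=f(u\cdot X_i)+s\xi_i,\qquad s=D^a. \tag{2}$$

The noises are iid, centered, of variance one, and independent of the inputs. The risk of a predictor $\widehat f$ is $\mathbb E(\widehat f(x)-f(u\cdot x))^2$, where $x$ is a fresh standard Gaussian query. Predicting zero gives risk one.

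The lower bound rests on one observation. Fix the inputs and draw $u$ with random signs. The projections $u\cdot X_i$ are then close to independent standard Gaussians. If they were exactly so, the labels would carry no information about the target. We expand around this independent law, and the moments that define the exponent appear as coefficients of the expansion.

### 1.1 Prior proofs and the simplification made here

The source paper proves the general theorem in its Appendix Q. We know of no other proof.

Its lower bound projects the predictor onto Hermite chaoses and bounds a vector-valued cumulant in two separate ways. One deletes terms by inclusion–exclusion, expands two replicas by Wick's formula, and estimates products of teacher overlaps. The other expands two replicas in coordinates and counts coincidences with a bipartite graph. An analysis of the vertices of a linear program then gives the exponent. We use one expansion of a scalar cumulant, and none of these steps is needed.

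Its upper bound computes three second moments for each of three matrix statistics. It then applies a matrix-product lemma based on rotational invariance, and checks a selection rule branch by branch. We replace this analysis by one variance formula and one edge count.

The exponent, the sign prior, and the idea of conditioning on the design come from the source paper. Our predictor is also essentially its predictor, with boundedly many matrix factors and no symmetrization. Its ingredients go back to the transformed Hermite tensors of Damian et al. (2024), and to tensor unfolding and side information in Montanari and Richard (2014). The index $m_2$ below is the noise-sensitivity exponent of Defilippis et al. (2026).

Both proofs start from Theorem 2.2 of Schramm and Wein (2022). We include its proof in a differential-operator form that also appears in Li (2026, Section 3). The operator form of the Edgeworth series is classical (McCullagh, 1987), as is the restriction of cumulants to connected diagrams (Leonov and Shiryaev, 1959). Estimators built from tensor networks appear in Moitra and Wein (2019), and our variance formula uses the orthogonal decomposition of Hoeffding (1948).

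Fu and Sohn (2026) and Li (2026) bound cumulants for tensor PCA and rank-one matrix estimation, where there is no random design. Tsirkas et al. (2026) give a general overlap criterion that requires nonnegative cumulants. The conditional cumulants in (2) can have either sign.

## 2 PREDICTION CLASSES AND MAIN RESULT

A predictor has *label degree* at most $L$ if it is a polynomial of degree at most $L$ in $Y_1,\dots,Y_N$. Its coefficients may be any measurable functions of the design, the query, an independent seed, and the model parameters other than $u$. The *joint degree* of a polynomial predictor is its total degree in the design, labels and query. It is at least the label degree.

For standard Gaussian $Z$ and $1\le j\le p$, put

$$m_j=\min\{m\ge1:\mathbb E[h_j(Z)f(Z)^m]\ne0\},\qquad J=\{j:m_j<\infty\}.$$

Orthogonality gives $m_p=1$ and $m_j\ge2$ for $j<p$. Also $m_2<\infty$. To see this, let $A=\max_{[-1,1]}|f|$ and let $m$ be even. The function $(z^2-1)f(z)^m$ is at least $-A^m$ on $[-1,1]$, nonnegative elsewhere, and at least $(2A)^m$ on a fixed half-line. Its Gaussian mean is therefore positive for large even $m$.

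For $a\ge0$, define

$$C_*=2\min\Big\{m_2,\ \min_{3\le j\le p}\frac{(j-2)m_1+m_j}{j-1}\Big\},\qquad B(a)=\min\Big\{1+C_*a,\ \min_{j\in J,\ j\ge3}\Big(\frac j2+2m_ja\Big)\Big\}. \tag{3}$$

Then $3\le C_*\le2\min\{m_1,m_2\}$. The function $B$ is concave and strictly increasing, with $1+2a\le B(a)\le1+C_*a$. In particular, it is $C_*$-Lipschitz. Put $r_*=m_2$ if $C_*=2m_2$, and $r_*=m_1$ otherwise. In both cases $r_*$ is finite.

Let $U,U'$ be independent and uniform on $\{\pm D^{-1/2}\}^D$. We call this law the *sign prior*. Even moments of a sign are at most those of a standard Gaussian, so

$$E_0:=\sum_qc_q^2\,\mathbb E(U\cdot U')^q\le\sum_{q\text{ even}}c_q^2\,(q-1)!!\,D^{-q/2}.$$

For odd links, $E_0=0$.

**Theorem 2.1.** *Fix a link (1) and $\eta>0$. Consider (2) with $D\ge2$ and $a>0$.*

*(i) Suppose that the noise is Gaussian and $0\le N\le D^{B(a)-\eta}$. Put $\tau=\min\{2a,2\eta/C_*\}$. Every predictor of label degree at most $L$ has sign-prior risk, and hence worst-teacher risk, at least*

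$$1-E_0-2(4P)^{16P}L^{6P+2}D^{-\tau}. \tag{4}$$

*(ii) There is a predictor, depending only on $f,\eta,D,N$, of joint degree at most*

$$d_*=P(p-1)(r_*+p)(3+1/\eta)+2P+1$$

*with the following guarantee. If $N\ge D^{B(a)+\eta}$ and $\mathbb E|\xi|^{2r_*}\le M$, then its risk is at most $CD^{-\eta}$ for every unit $u$, where $C$ depends only on $f,\eta,M$. Its real-arithmetic work and storage are $O_{f,\eta}(ND^P+D^{P+1})$.*

The next corollary restores the constants of the source paper.

**Corollary 2.2.** *Fix a link (1) and $a,\eta>0$. The lower bounds below assume the hypotheses of Theorem 2.1(i). The upper bounds concern the predictor of Theorem 2.1(ii), under the hypotheses stated there.*

*(a) Put $\sigma=\min\{a,\eta/C_*\}$ and $H_*=\max\{C_*-2,C_*/2\}$. If $D^\sigma\ge(4P)^{16P}$, label degree at most $D^{\sigma/(40P+80)}$ forces risk at least $1-E_0-2D^{-\sigma/2}$. For large $D$, the upper risk is at most $D^{-\eta/H_*}$.*

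*(b) Suppose that $f$ is odd or even and $\mathbb E[(Z^2-1)f(Z)^2]\ne0$, as holds for $f=h_p$. Then*

$$B(a)=\min\{1+4a,\ p/2+2a\},\qquad\tau=\min\{2a,\eta/2\}.$$

*For large $D$, label degree at most $D^{\tau/[4(3P+5)]}$ forces risk at least $1-E_0-2D^{-\tau/2}$, and the upper risk is at most $D^{-\eta/4}$.*

Part (a) contains the source paper's general theorem, which consists of its Corollary Q.4 and Proposition Q.5. The explicit dimension threshold there implies ours. Part (b) contains its Theorem 2.1, Corollary 2.2 and Theorem 2.3, because $d_*$ is eventually below their logarithmic degree allowances.

We do not revisit its companion results, such as those on unrestricted learners, detection, unknown link coefficients, and the attainable values of $C_*$.

### 2.1 Proof structure

Section 3 encodes (3) in one parameter $\theta\in[0,1/2]$, which is used in both bounds.

Appendix A expands each cumulant in the Schramm–Wein inequality as a sum over hypergraphs. Their vertices are the query and the observations involved. Each hypergraph is connected, and a vertex of small degree needs a high power of its label. The inequalities of Section 3 turn these two facts into the lower bound.

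Appendix B takes a graph whose degrees give equality in Section 3. It places an independent moment tensor at each vertex and contracts along the edges. Appendix C deduces Corollary 2.2.

Besides standard identities for Hermite polynomials and cumulants, we use only Gaussian hypercontractivity (Janson, 1997, Chapter 5). It states that a polynomial $g$ of degree at most $m$ in independent standard Gaussians satisfies

$$\|g\|_q\le(q-1)^{m/2}\|g\|_2\qquad(q\ge2). \tag{5}$$

## 3 A COMMON PARAMETER FOR THE TWO BOUNDS

**Lemma 3.1.** *Let $a\ge0$ and $B=B(a)$. There is $\theta\in[0,1/2]$ such that*

$$B\le\ell_j:=(1-2\theta)+\theta j+2am_j\qquad\text{for all }j\in J. \tag{6}$$

*Equality holds for some $j\ge2$. If the least such $j$ is at least three and $\theta<1/2$, then also $\ell_1=B$ and $r_*=m_1$.*

*Proof.* Put $\theta_1=1+2am_1-B\ge0$, with $\theta_1=\infty$ if $m_1=\infty$. Take $\theta=\min\{1/2,\theta_1\}$. This gives (6) for $j=1$, and $\ell_2=1+2am_2\ge B$. For $j\ge3$, substituting the two candidates for $\theta$ gives

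$$\ell_j-B=\min\Big\{\frac j2+2am_j-B,\ \ (j-1)\Big(1+2a\,\frac{(j-2)m_1+m_j}{j-1}-B\Big)\Big\},$$

where the second entry is omitted if $m_1=\infty$. By (3), all these entries are nonnegative, and either one of them or $\ell_2-B$ is zero.

Suppose $\theta<1/2$. Then $\theta=\theta_1$, so $\ell_1=B$. Also $j/2+2am_j>\ell_j\ge B$ for all $j\ge3$ in $J$, so $B=1+C_*a$. If moreover $\ell_2>B$, then $C_*<2m_2$ and $r_*=m_1$. □

## A LOWER BOUND FROM AN EDGEWORTH EXPANSION

Draw $U$ from the sign prior. Write $X_0=x$ and $Z_i=U\cdot X_i$ for $0\le i\le N$, and let $\mathbb E_U$ average over $U$ with all inputs fixed. For $\alpha\in\mathbb N^N$, define

$$\kappa_\alpha=\alpha!\,[y_0y^\alpha]\,\log\mathbb E_U\exp\Big(\sum_{i=0}^Ny_if(Z_i)\Big), \tag{7}$$

where the brackets extract a coefficient. This is the joint cumulant of $f(Z_0)$ and $\alpha_i$ copies of each $f(Z_i)$. It is a function of the inputs.

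**Proposition A.1.** *Let $|\alpha|=k\ge1$, and let $\alpha$ have $r$ nonzero entries. For every $a\ge0$,*

$$\mathbb E\kappa_\alpha^2\le\big(\tfrac12(4P)^{16P}k^{6P+2}\big)^k\,D^{2ak-rB(a)}.$$

### A.1 From cumulants to risk

*Proof of Theorem 2.1(i), given Proposition A.1.* We first derive the Schramm–Wein inequality. Fix the inputs and the seed. The prediction is then $g(T+s\xi)$, where $g$ is a real polynomial of degree at most $L$ and $T=(f(Z_i))_{i=1}^N$. The target is $F=f(Z_0)$.

Differentiating the logarithm in (7) at $y_0=0$ gives

$$\mathbb E_U[Fe^{y\cdot T}]=\Big(\sum_\alpha\frac{\kappa_\alpha y^\alpha}{\alpha!}\Big)\mathbb E_Ue^{y\cdot T}.$$

Replace $y$ by the gradient operator and apply both sides to $g$. With $\bar g(z)=\mathbb E_Ug(T+z)$, Taylor's formula yields

$$\mathbb E_U[Fg(T+z)]=\sum_{|\alpha|\le L}\frac{\kappa_\alpha}{\alpha!}\,\partial^\alpha\bar g(z).$$

Put $g_\alpha=\mathbb E(\partial^\alpha\bar g)(s\xi)$. Jensen's inequality over $U$ and the Hermite Parseval identity give

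$$\mathbb Eg(T+s\xi)^2\ge\mathbb E\bar g(s\xi)^2=\sum_{|\alpha|\le L}\frac{s^{2|\alpha|}g_\alpha^2}{\alpha!}.$$

The conditional risk is therefore at least

$$\mathbb E_UF^2+\sum_{|\alpha|\le L}\frac{s^{2|\alpha|}g_\alpha^2-2\kappa_\alpha g_\alpha}{\alpha!}\ \ge\ \mathbb E_UF^2-\sum_{|\alpha|\le L}s^{-2|\alpha|}\kappa_\alpha^2.$$

The right side does not involve the predictor, so we may average it without any integrability assumption on the coefficients. We have $\mathbb EF^2=1$ and $\mathbb E\kappa_0^2=\mathbb E[f(U\cdot x)f(U'\cdot x)]=E_0$.

Apply Proposition A.1 at $a'=a-\tau/2\ge0$. The Lipschitz bound gives $B(a')\ge B(a)-\eta$, so $N\le D^{B(a')}$. At most $N^r\binom{k-1}{r-1}$ multiindices have order $k$ and $r$ nonzero entries. Hence, for $1\le k\le L$,

$$\sum_{|\alpha|=k}s^{-2k}\,\mathbb E\kappa_\alpha^2\le\delta^k,\qquad\delta=(4P)^{16P}L^{6P+2}D^{-\tau}.$$

If $\delta\le1/2$, these terms sum to at most $2\delta$, which proves (4). Otherwise (4) is negative. □

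### A.2 Deviations from the Gaussian cumulants

Relabel the observations so that $\alpha$ is supported on $\{1,\dots,r\}$, and put $n=k+1$. Recall that the joint cumulant of $W_1,\dots,W_m$ is

$$\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{S\in\pi}\mathbb E\prod_{v\in S}W_v, \tag{8}$$

summed over set partitions of $\{1,\dots,m\}$. This is a formal identity for the coefficients of a logarithm. Its absolute coefficients sum to at most $m^m$, which bounds the number of ordered set partitions.

Let $\nu\in\mathbb N^{\{0,\dots,r\}}$ have order $m=|\nu|\ge2$. Define $\Delta_\nu$ as the $\nu$th cumulant of $(Z_0,\dots,Z_r)$ under $\mathbb E_U$, minus the same cumulant of a standard Gaussian vector. Cumulants add over the independent coordinates of $U$, so

$$\Delta_\nu=\chi_mD^{-m/2}\sum_{l=1}^D\prod_{i=0}^rX_{il}^{\nu_i}-\mathbf 1\{\nu=2e_i\text{ for some }i\}.$$

Here $\chi_m$ is the $m$th cumulant of a fair sign. We have $\chi_2=1$, and $|\chi_m|\le m^m$ by (8).

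**Lemma A.2.** *Put $w(\nu)=\max\{m/2,\ |\operatorname{supp}\nu|-1\}$. Then $\mathbb E\Delta_\nu^2\le m^{3m}D^{-w(\nu)}$.*

*Proof.* The $D$ summands are independent, with second moment $\prod_i(2\nu_i-1)!!\le m^m$. If $m=2$ or some $\nu_i$ is odd, then $\Delta_\nu$ is centered. In that case $\mathbb E\Delta_\nu^2\le m^{3m}D^{1-m}$ and $m-1\ge w(\nu)$. Otherwise all $\nu_i$ are even and $m\ge4$. The triangle inequality gives $\mathbb E\Delta_\nu^2\le m^{3m}D^{2-m}$, and $m-2\ge m/2=w(\nu)$. □

### A.3 The expansion

For a finite multiset $H$ of such multiindices, put

$$\Delta^H=\prod_{\nu\in H}\Delta_\nu,\qquad d_i(H)=\sum_{\nu\in H}\nu_i,\qquad w(H)=\sum_{\nu\in H}w(\nu).$$

We view $H$ as a hypergraph on $\{0,\dots,r\}$, with one edge $\operatorname{supp}\nu$ for each $\nu\in H$.

**Lemma A.3.** *We have $\kappa_\alpha=\sum_HK_H\Delta^H$ for deterministic coefficients with $\sum_H|K_H|\le n^nP^{Pn/2}(2Pn)^{Pn}$. Whenever $K_H\ne0$:*

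*(a) $\sum_id_i(H)\le Pn$;*

*(b) $H$ is connected on $\{0,\dots,r\}$;*

*(c) for each $1\le i\le r$, some $j\in J$ satisfies $j\le d_i(H)$ and $m_j\le\alpha_i$.*

*Proof.* Treat the $\Delta_\nu$ as indeterminates. For a polynomial $g(z_0,\dots,z_r)$, define the finite sum

$$\mathcal E[g]=\mathbb E\Big[\Big(\exp\Big(\sum_\nu\frac{\Delta_\nu\partial^\nu}{\nu!}\Big)g\Big)(\zeta)\Big],\qquad\zeta\sim\mathcal N(0,I_{r+1}). \tag{9}$$

As formal series in $\lambda$,

$$\mathcal E[e^{\lambda\cdot z}]=\exp\Big(\frac{\|\lambda\|^2}2+\sum_\nu\frac{\Delta_\nu\lambda^\nu}{\nu!}\Big). \tag{10}$$

At the actual values of the $\Delta_\nu$, this is the moment generating series of the centered vector $(Z_0,\dots,Z_r)$. Thus $\mathcal E$ specializes to $\mathbb E_U$. Define

$$\Phi(y)=\mathcal E\Big[\prod_{i=0}^re^{y_if(z_i)}\Big],\qquad\sum_HK_H\Delta^H=\alpha!\,[y_0y^\alpha]\log\Phi.$$

By (7), this polynomial specializes to $\kappa_\alpha$.

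**Coefficient sum and (a).** Call the sum of the absolute monomial coefficients of a polynomial its *mass*. Mass is submultiplicative. The mass of $\mathrm{He}_q$ is the number of involutions of $q$ points, at most $q!$. So $f$ has mass at most $\sqrt{P\cdot P!}\le P^{P/2}$.

By (10), the image under $\mathcal E$ of a monomial of degree $m$ is a sum over at most $m^m$ partitions of its factors. A block with multiindex $\nu$ contributes $\Delta_\nu$ or $1+\Delta_\nu$, and a singleton contributes zero. This image has mass at most $(2m)^m$, and its monomials satisfy $\sum_id_i\le m$. Apply (8), with $\mathcal E$ in place of $\mathbb E$, to the $n$ copies of $f$. This gives the coefficient bound and (a).

**Product form.** Expanding the exponential in (9) gives

$$\Phi(y)=\sum_H\gamma_H\Delta^H\prod_{i=0}^r\phi_{d_i(H)}(y_i),\qquad\phi_d(y)=\sum_{m\ge0}\frac{y^m}{m!}\,\mathbb E[\mathrm{He}_d(Z)f(Z)^m], \tag{11}$$

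for constants $\gamma_H$ with $\gamma_\varnothing=1$. We used the independence of the $\zeta_i$ and the identity $\mathbb Eg^{(d)}(Z)=\mathbb E[\mathrm{He}_d(Z)g(Z)]$. For $d\ge1$, the series $\phi_d$ contains no power of $y$ below $m_{\min\{d,p\}}$.

**Proof of (b).** Suppose the vertices split into two nonempty sets and no edge of $H$ meets both. Set to zero every $\Delta_\nu$ whose support meets both sets. This leaves $K_H$ unchanged. The operator and the expectation in (9) now factor over the two sets. Hence $\log\Phi$ is a sum of two series in disjoint groups of the $y_i$. Neither contains $y_0y^\alpha$, so $K_H=0$.

**Proof of (c).** Call a monomial $\Delta^H\prod_iy_i^{\beta_i}$ *admissible* if, whenever $\beta_i>0$, some $j\in J$ satisfies $j\le d_i(H)$ and $m_j\le\beta_i$. Products of admissible monomials are admissible.

Put $\Psi=\Phi/\prod_i\phi_0(y_i)$, a series with constant term one. By (11), a vertex with $d_i=0$ contributes the factor $1$ to a term of $\Psi$. A vertex with $d_i\ge1$ contributes $\phi_{d_i}/\phi_0$, which has no power below $m_{\min\{d_i,p\}}$. So every monomial of $\Psi$ is admissible, and the same follows for $\log\Psi$. Finally, $\log\Phi-\log\Psi=\sum_i\log\phi_0(y_i)$ has no term $y_0y^\alpha$. □

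### A.4 The exponent

*Proof of Proposition A.1.* Let $K_H\ne0$. An edge on $v$ vertices lowers the number of components by at most $v-1$. Property (b) and the definition of $w$ therefore give

$$w(H)\ge r,\qquad w(H)\ge\tfrac12\sum_id_i(H).$$

Property (c) and (6) give $B(a)\le(1-2\theta)+\theta d_i(H)+2a\alpha_i$ for $1\le i\le r$. Summing over $i$,

$$rB(a)-2ak\ \le\ (1-2\theta)r+\theta\sum_id_i(H)\ \le\ w(H). \tag{12}$$

It remains to collect constants. By (a), $\sum_{\nu\in H}|\nu|\le Pn$, so $H$ has $h\le Pn/2$ members. Hölder's inequality, (5) and Lemma A.2 give

$$\|\Delta^H\|_2\le\prod_{\nu\in H}\|\Delta_\nu\|_{2h}\le\prod_{\nu\in H}(Pn)^{|\nu|/2}\|\Delta_\nu\|_2\le(Pn)^{2Pn}D^{-w(H)/2}.$$

Sum against $|K_H|$ and use (12):

$$\|\kappa_\alpha\|_2\le\big((2P)^{4P}n^{3P+1}\big)^nD^{ak-rB(a)/2}.$$

Square this bound. The inequalities $n\le2k$, $n^n\le(4k)^k$ and $4^{6P+2}\le2^{16P-1}$ finish the proof. □

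## B UPPER BOUND FROM A TENSOR NETWORK

Tensor norms are Frobenius norms. Constants $C$ depend only on $f,\eta,M$ and may change between occurrences.

### B.1 Variance of a network

A *network* is a finite loopless multigraph in which some edges, called *open*, have only one endpoint. Open edges count toward degrees. Place at each vertex a tensor with one index in $\{1,\dots,D\}$ for each incident edge. The *contraction* multiplies their entries and sums over the indices of all edges that are not open. For a vertex set $W$, let $e(W)$ count the edges, open or not, with all endpoints in $W$.

**Lemma B.1.** *Let the vertex tensors $S_v$ be independent, with $\mathbb ES_v=u^{\otimes\deg v}$ and $\operatorname{Cov}(S_v)\preceq\omega_vI$. If there are two open edges, the contraction is a matrix $Q$ with*

$$\mathbb EQ=uu^\top,\qquad\mathbb E\|Q\|^2\le1+\sum_{W\ne\varnothing}D^{e(W)}\prod_{v\in W}\omega_v.$$

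*Proof.* Let $Q_W$ be the contraction with $S_v-\mathbb ES_v$ at each $v\in W$ and $\mathbb ES_v$ elsewhere. Then $Q=\sum_WQ_W$ and $Q_\varnothing=uu^\top$. The other terms are centered. Distinct terms are orthogonal, since some independent centered tensor occurs in exactly one of them.

For a linear map $\Lambda$, we have $\mathbb E\|\Lambda(S_v-\mathbb ES_v)\|^2\le\omega_v\|\Lambda\|^2$. The right side is the value for a tensor with independent $\mathcal N(0,\omega_v)$ entries. Replacing the centered tensors by such Gaussian tensors, one at a time, can therefore only increase $\mathbb E\|Q_W\|^2$.

Now use an orthonormal basis with first vector $u$. Every edge with an endpoint outside $W$ must carry index $1$. The $D^{e(W)}$ assignments to the other edges give orthogonal products of Gaussian entries. Each has variance $\prod_{v\in W}\omega_v$. □

### B.2 Moment tensors

Let $\mathbf h_q(x)$ be the tensor of $q$th derivatives of $e^{\lambda\cdot x-\|\lambda\|^2/2}/\sqrt{q!}$ at $\lambda=0$. The standard Hermite identities give

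$$\langle\mathbf h_q(x),u^{\otimes q}\rangle=h_q(u\cdot x),\qquad\mathbb E[\mathbf h_q(X)\mid u\cdot X]=h_q(u\cdot X)u^{\otimes q},\qquad\|\langle\mathbf h_q(X),A\rangle\|_2\le\|A\|.$$

Different orders are orthogonal. For $1\le q\le P$, $1\le m\le r_*$ and a block of $n$ observations, put

$$S_{q,m}=\frac1n\sum_iY_i^m\,\mathbf h_q(X_i).$$

Then

$$\mathbb ES_{q,m}=\mathbb E[Y^mh_q(u\cdot X)]\,u^{\otimes q},\qquad\operatorname{Cov}(S_{q,m})\preceq\frac{Cs^{2m}}nI. \tag{13}$$

For the covariance, note that $\mathbb E[Y^{2m}\mid X]\le Cs^{2m}(1+f(u\cdot X)^{2m})$ because $s\ge1$. Cauchy–Schwarz over $X$ and (5) then give $\mathbb E[Y^{2m}\langle\mathbf h_q(X),A\rangle^2]\le Cs^{2m}\|A\|^2$.

For $m=1$, the scalar in the mean is $c_q$. For $q\in J$ and $m=m_q$, it is $\mu_q:=\mathbb E[f(Z)^{m_q}h_q(Z)]\ne0$. Indeed, all lower powers of $f$ in the binomial expansion of $Y^{m_q}$ are orthogonal to $h_q$. Neither scalar depends on the noise.

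### B.3 Construction and risk

*Proof of Theorem 2.1(ii).* Let $t$ be the least even integer with $t\ge1+1/\eta$. Split the sample into $P(p-1)t+1$ blocks of the largest possible common size $n$.

Output zero if $N\le D^{1+\eta}$ or $n=0$. The first case is excluded by the hypothesis on $N$. In the second, $D^\eta\le N\le C$, so risk one meets the claimed bound.

Otherwise $n\ge N/C$, and there is a unique $\bar a>0$ with

$$N=D^{B(\bar a)+\eta}.$$

This number uses no noise parameter. The hypothesis on $N$ gives $s\le D^{\bar a}$. Apply Lemma 3.1 at $\bar a$, and let $j\ge2$ be the least order with $\ell_j=B(\bar a)$.

**The network.** Take a path $v_1,\dots,v_t$ with an open edge at each end. Raise the degree of each path vertex to $j$ as follows.

- If $\theta=1/2$, add $j-2$ parallel edges between $v_{2i-1}$ and $v_{2i}$ for each $i\le t/2$.
- If $\theta<1/2$, attach $j-2$ leaves to each path vertex. The result is a tree.

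There are at most $(p-1)t$ vertices. Every degree $d$ that occurs satisfies $\ell_d=B(\bar a)$ and $m_d\le r_*$. For leaves, this is the last assertion of Lemma 3.1. For $d=j$, we have $2\bar am_j\le\ell_j-1\le C_*\bar a$, so $m_j\le C_*/2\le r_*$.

At each vertex of degree $d$, place $S_{d,m_d}/\mu_d$, computed from its own block. By (13), Lemma B.1 applies with

$$\omega_v=CD^{2\bar am_d}/N=CD^{-(1-2\theta)-\theta d-\eta}.$$

**The edge count.** We claim that every term in the sum of Lemma B.1 is at most $CD^{-\eta}$. A term factors over the components of the subgraph induced by $W$, so we may assume that $W$ is connected.

Let $i$ count the edges joining two vertices of $W$. Let $b$ count the other edges meeting $W$, and let $o$ of those be open. Then $e(W)=i+o$, and the degrees in $W$ sum to $2i+b$. Up to a constant factor, the term is $D$ raised to the power

$$(1-2\theta)(i-|W|)-\theta b+o-\eta|W|\ =\ o-1-\theta(b-2)-\eta|W|. \tag{14}$$

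The equality holds because either $\theta=1/2$, or $W$ induces a tree and $i=|W|-1$. There are three cases.

- If $o=0$, then (14) is at most $2\theta-1-\eta\le-\eta$.
- If $o=1$, then $W$ misses one end of the path, so an edge joins $W$ to its complement. Thus $b\ge2$, and (14) is at most $-\eta$.
- If $o=2$, then $b\ge2$ and $W$ contains the whole path. So (14) is at most $1-\eta t\le-\eta$.

This proves the claim. The number of sets $W$ is bounded, and hence

$$\mathbb EQ=uu^\top,\qquad\mathbb E\|Q\|^2\le1+CD^{-\eta}. \tag{15}$$

**The predictor.** Form independent copies $Q_1,\dots,Q_P$ of $Q$, and compute the tensors $S_{q,1}$ from the last block. Output

$$\widehat f(x)=\sum_{q=p}^P\langle T_q,\mathbf h_q(x)\rangle,\qquad T_q=(Q_1\otimes\cdots\otimes Q_q)S_{q,1}.$$

By independence, $\mathbb ET_q=c_qu^{\otimes q}$. Since $B(\bar a)\ge1+2\bar a$, we have $s^2/n\le CD^{-\eta}$. So (13) bounds the second-moment operator of $S_{q,1}$ by $(c_q^2+CD^{-\eta})I$. With (15),

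$$\mathbb E\|T_q\|^2\le(c_q^2+CD^{-\eta})\,(\mathbb E\|Q\|^2)^q\le c_q^2+CD^{-\eta}.$$

The Hermite identities now bound the risk by

$$\sum_q\mathbb E\|T_q-c_qu^{\otimes q}\|^2=\sum_q\big(\mathbb E\|T_q\|^2-c_q^2\big)\le CD^{-\eta}.$$

**Degree and cost.** There are at most $P(p-1)t$ vertex tensors, each of joint degree at most $r_*+p$. The last block and the query add at most $2P+1$. Since $t\le3+1/\eta$, the joint degree is at most $d_*$.

Forming the tensors costs $O(ND^P)$ operations. Absorbing the leaves, or contracting the paired vertices, reduces each network to a product of $D\times D$ matrices. These contractions, and the application of each $Q_i$ along one tensor index, cost $O(D^{P+1})$ in total. □

## C DEDUCTION OF THE ORIGINAL STATEMENTS

*Proof of Corollary 2.2.* (a) Here $\tau=2\sigma$. The hypotheses give $(4P)^{16P}\le D^\sigma$ and $L^{6P+2}\le D^{\sigma/4}$. The last term of (4) therefore has size at most $2D^{-\sigma/2}$. Since $H_*\ge3/2$, we have $CD^{-\eta}\le D^{-\eta/H_*}$ for large $D$.

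(b) The recurrence $zh_p=\sqrt{p+1}\,h_{p+1}+\sqrt p\,h_{p-1}$ gives $\mathbb E[(Z^2-1)h_p(Z)^2]=2p$, so $h_p$ satisfies the hypothesis.

For any link in (b), we have $m_2=2$. Also $m_1\ge3$, because $f^2$ is even. Each fraction defining $C_*$ is then at least $(3j-5)/(j-1)\ge2$, so $C_*=4$. For $3\le j<p$, the line $j/2+2m_ja$ lies above $1+4a$. This gives the stated $B(a)$ and $\tau$.

Since $(6P+2)/(12P+20)<1/2$, the allowed label degrees satisfy $L^{6P+2}=o(D^{\tau/2})$. The lower bound follows from (4). Finally, $CD^{-\eta}\le D^{-\eta/4}$ for large $D$. □
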